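# Streaming variance estimation in kernel regression with bounded memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the noise variance in streaming kernel regression by a learner that keeps $m$ bits between observations. The estimator of Durand, Maillard and Pineau (2017) stores the whole sample to produce this one number, and we determine how much of that can be saved. Let $D_\star$ be the effective dimension of the kernel at their target regularization. For every kernel, the optimal relative mean squared error over long fixed designs of length $T$ is $(1+D_\star/m)/T$, up to logarithmic factors in the upper bound. The lower bound holds for randomized learners and Gaussian noise, however long the stream. It extends to random designs, where it gives the rate $(1+N/m)/T$ for isotropic linear regression in dimension $N$. Under predictable designs, a deterministic learner also suffers an error floor. For Matérn kernels of smoothness $\nu$ in dimension $d$, the parametric rate then takes $T^{d/(4\nu+2d)}$ bits, up to a logarithmic factor.

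## 1. Introduction

Sequential methods based on kernel regression need the noise variance to set both the regularization and the width of their confidence intervals. Durand, Maillard and Pineau (2017), DMP below, showed how to estimate it online, with guarantees that survive when each observation point depends on the past. Their estimate is the mean squared residual of the current fit. It is computed from all past observations, and they note that the memory of kernel regression grows without bound.

When the mean is constant, three registers suffice to compute the variance. One may hope for something similar in general, since the noise level can sometimes be estimated when the mean cannot (Dicker, 2014; Kong and Valiant, 2018). Ruling this out is delicate. Sketches can measure the energy of a signal without learning it. A long stream gives the learner unlimited looks at the same function. Its memory also becomes correlated with that function, so successive parts of the stream are not separate problems. Our goal is to find the tradeoff between memory and accuracy despite these difficulties.

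Our main result, Theorem 3.1, shows that a learner with $m$ bits effectively uses at most a fraction of order $m/D_\star$ of its sample. Theorem 3.2 matches this for every kernel, and Theorem 3.3 carries the lower bound over to random designs. Section 4 turns to the predictable designs of DMP, where limited memory can stall the tuning of the regularization. Section 5 compares the results with earlier work, and Section 6 works out the linear and Matérn cases. All proofs are in the appendices.

## 2. Kernel streaming regression with a bounded memory

Let $k$ be a continuous positive semidefinite kernel on a compact set $\mathcal X$, with $k(x,x)\le1$ and RKHS $\mathcal K$. At times $t=1,\dots,T$ the learner sees $x_t$ and
$$y_t=f_\star(x_t)+\xi_t ,$$
where $x_t$ is $\mathcal H_{t-1}$-measurable and $y_t$ is $\mathcal H_t$-measurable for some filtration. We adopt the noise model of DMP: for all $u\in\mathbb R$ and $\gamma<1/(2\sigma^2)$,
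$$\mathbb E[e^{u\xi_t}\mid\mathcal H_{t-1}]\le e^{u^2\sigma^2/2},\qquad \mathbb E[e^{\gamma\xi_t^2}\mid\mathcal H_{t-1}]\le(1-2\gamma\sigma^2)^{-1/2}.\tag{1}$$
Differentiating at zero shows that $\xi_t$ has conditional mean $0$ and conditional variance $\sigma^2$.

An *instance* is such a process with $\|f_\star\|_{\mathcal K}\le C$ and $\sigma\le\sigma_+$, where $C$ and $\sigma_+$ are known. The design is *fixed* if it is deterministic and given to the learner in advance. It is *random* if each $x_t$ is drawn from a known law independently of the past. In general it is only *predictable*.

**Definition 2.1 (Estimator with $m$ bits).** Let $m\ge1$. An $m$-bit estimator starts from a fixed state and updates $S_t=U_t(S_{t-1},x_t,y_t,\omega)\in\{0,1\}^m$. It outputs a function $\hat\sigma^2$ of $(S_T,\omega)$. The maps are arbitrary measurable maps, and $\omega$ is a random seed independent of the data. The estimator is deterministic if it ignores $\omega$. Its *risk* on a design is the supremum of $\mathbb E(\hat\sigma^2-\sigma^2)^2$ over instances with that design.

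Our lower bounds give the seed away for free. Our upper bounds count every random bit that must be remembered.

**Definition 2.2 (Effective dimension).** For a finitely supported probability $\pi$ on $\mathcal X$, let $\mu_1(\pi)\ge\mu_2(\pi)\ge\dots$ be the eigenvalues of $(\sqrt{\pi_x\pi_{x'}}\,k(x,x'))_{x,x'}$. Set
$$D(\lambda)=\sup_\pi\sum_i\frac{\mu_i(\pi)}{\mu_i(\pi)+\lambda},\qquad \lambda_\star=\frac{\sigma_+^2}{C^2},\qquad D_\star=D(\lambda_\star).$$

For any subspace $F\subset\mathcal K$, the eigenvalues beyond the first $\dim F$ sum to at most $\sup_x\operatorname{dist}(k(x,\cdot),F)^2$. Hence
$$D(\lambda)\le\dim F+\lambda^{-1}\sup_x\operatorname{dist}(k(x,\cdot),F)^2.\tag{2}$$
By compactness, $\lambda D(\lambda)\to0$ as $\lambda\to0$. In the other direction, a large effective dimension provides many points where values can be prescribed cheaply.

**Lemma 2.1 (From effective dimension to interpolation).** *If $N$ is an integer with $1\le N\le D(\lambda)/2$, there are $z_1,\dots,z_N\in\mathcal X$ and $\phi_1,\dots,\phi_N\in\mathcal K$ with $\phi_i(z_j)=\mathbb 1\{i=j\}$ and $\sum_i\|\phi_i\|_{\mathcal K}^2\le1/\lambda$.*

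We write $\ell=\ln(T(2+C/\sigma_+))$. The positive constants $c,c'$ may change from line to line. They are universal, except in statements about Matérn kernels, where they may depend on the kernel.

## 3. Variance estimation

We begin with the setting most favorable to the learner, in which the design is known beforehand.

**Theorem 3.1 (Memory lower bound).** *For every kernel and every $T\ge D_\star$, there is a fixed design on which every $m$-bit estimator has risk at least*
$$c\,\frac{\sigma_+^4}{T}\Big(1+\frac{D_\star}{m}\Big).$$
*This holds even if the noise is known to be i.i.d. Gaussian with $\sigma\in[\sigma_+/2,\sigma_+]$.*

**Remark 3.1.** On these instances $\lambda_\star$ is within a factor four of the regularization $\sigma^2/C^2$ targeted by DMP. Relative accuracy $\varepsilon$ requires $mT\ge cD_\star/\varepsilon^2$, however small $\varepsilon$ is.

**Remark 3.2.** The proof exhibits two instances under which the laws of the final memory are within total variation $1/2$. It therefore also bounds the width of confidence intervals for $\sigma^2$. The design sweeps repeatedly through about $D_\star/2$ points, and the memory only needs to be limited between sweeps.

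The bound cannot be improved by more than logarithmic factors, for any kernel.

**Theorem 3.2 (Sketched variance estimate).** *Assume that $m\ge c\ell^3$ and*
$$D(\lambda_\star/\sqrt T)\le\sqrt{T(1+D_\star)}\le T/8.\tag{3}$$
*For every fixed design, there is an $m$-bit estimator with risk at most*
$$c'\,\frac{\sigma_+^4}{T}\Big(1+\frac{\ell^3D_\star}{m}\Big).$$

**Remark 3.3.** Condition (3) holds for all large $T$, since $\lambda D(\lambda)\to0$. Thus order $\ell^3(1+D_\star)$ bits give the parametric rate. This can be far below the information gain $\gamma_T(\lambda_\star)$ of DMP, which is sensitive to eigenvalues down to $\lambda_\star/T$ and may grow polynomially in $T$.

The lower bound does not depend on a carefully ordered design.

**Theorem 3.3 (Memory lower bound for random designs).** *Consider a random design. Assume that some $\phi=(\phi_1,\dots,\phi_N)\in\mathcal K^N$ satisfies*
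$$\|\phi(x)\|_2=1\ \text{ for all }x,\qquad \mathbb E\,\phi(x_1)\phi(x_1)^\top=I/N,\qquad \sum_i\|\phi_i\|_{\mathcal K}^2\le1/\lambda_\star .$$
*Let $\Lambda$ be the operator norm of $\sum_{t\le N}\phi(x_t)\phi(x_t)^\top$. For $T\ge N$, and with Gaussian noise as in Theorem 3.1, every $m$-bit estimator has risk at least*
$$c\,\frac{\sigma_+^4}{T}\Big(1+\frac{N}{m\,\mathbb E\Lambda^2}\Big).$$
*Moreover, $\mathbb E\Lambda^2\le c'\ln^2(eN)$.*

## 4. Application to regularization tuning under predictable designs

The estimator of DMP is deterministic and is valid for every predictable design. Keeping both properties costs much more memory, because the design can then query what the learner has forgotten.

**Theorem 4.1 (Error floor).** *Let $a>0$ and $\sigma_0\ge0$ satisfy $\sigma_0^2+a^2\le\sigma_+^2$, and assume that*
$$m\le\tfrac12D(2a^2/C^2)-\log_2T-4.$$
*For every deterministic $m$-bit estimator, there is an instance with a predictable design and $\sigma^2\in\{\sigma_0^2,\sigma_0^2+a^2\}$ on which $|\hat\sigma^2-\sigma^2|\ge a^2/2$ with probability at least $1/3$. If $a^2\le c\sigma_0^2T^{-1/4}$, the noise can be taken Gaussian.*

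**Remark 4.1.** Take $\sigma_0=0$. The proof shows that a deterministic $m$-bit upper confidence bound $\sigma_{+,T}$ of level $1-\delta$ is at least $a$, with probability at least $3/4-\delta$, on some *noiseless* instance. The tuning rule $\lambda=\sigma_{+,T}^2/C^2$ therefore stalls where $D(\lambda)$ is of order $m+\log T$.

**Remark 4.2.** The design in the proof depends on $f_\star$ and on the learner's state. The model of DMP permits both, since $f_\star$ is deterministic and the state is a function of the past.

For Matérn kernels this floor has the right order, up to logarithms. In that case we take $\mathcal X=[0,1]^d$, smoothness $\nu>0$, and $\alpha=d/(2\nu+d)$. Then $D(\lambda)\asymp\lambda^{-\alpha}$ for $\lambda\le1$ (Appendix C).

**Theorem 4.2 (Matérn variance estimate).** *For a Matérn kernel and $c\ell\le m\le\sqrt T$, there is a deterministic $m$-bit estimator such that, on every instance with a predictable design,*
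$$\big(\mathbb E(\hat\sigma^2-\sigma^2)^2\big)^{1/2}\le c'\Big(\frac{\sigma_+^2}{\sqrt T}+C^2\Big(\frac{\ell}{m}\Big)^{1/\alpha}\Big).$$

## 5. Discussion and related works

**Variance estimation.** Rates with unlimited memory have been studied for linear models (Dicker, 2014; Kong and Valiant, 2018) and for smooth means (Wang et al., 2008; Aronow and Lopatto, 2026; Dobriban et al., 2026). Hiding a change of noise level in a random signal is a standard device in this literature. With unlimited memory, repeated observation points defeat that device, whereas our instances repeat each point arbitrarily often. Jun and Kim (2024) give noise-adaptive confidence sets for sequential designs, without a memory constraint. We know of no earlier sharp tradeoff between memory and accuracy for the noise variance.

**Memory lower bounds.** Steinhardt and Duchi (2015) and Sharan et al. (2019) bound the memory needed to learn a regression function. Such bounds do not transfer to its residual variance, which Theorem 3.2 estimates without storing the function. Dagan and Shamir (2018) and Diakonikolas et al. (2019) treat testing against a structureless null, while both of our hypotheses carry a signal comparable to the noise. Closest in form is a lower bound for streaming entropy estimation (arXiv:2612.32352), which contains a term of order alphabet size divided by memory and by $\varepsilon^2$. Wu et al. (2026) study the Fisher information of the memory state for Gaussian mean estimation. The design of Theorem 4.1 is a white-box adversary in the sense of Ajtai et al. (2022).

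**Techniques.** Our main lemma builds on Hadar et al. (2019), who bound the communication needed to estimate a correlation and use common randomness to reduce a nonzero correlation to zero. We also use the Fisher information bound for quantized samples of Barnes et al. (2020). Two further steps are needed here. The first handles a memory that is already correlated with the hidden function, so that information accumulates only linearly over any number of blocks. The second controls interactions within a block of a random design.

Lemma 2.1 is a volume sampling argument (see Avron and Boutsidis, 2013). The upper bounds use the sketch of Alon et al. (1999), multilevel Monte Carlo (Giles, 2008), and adaptive partitions in the manner of Birman and Solomyak (1967).

## 6. Illustrative examples

In the first example the tradeoff is attained without advance knowledge of the observation points.

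**Corollary 6.1 (Linear regression).** *Let $k(x,x')=x^\top x'$, let the design be uniform on the unit sphere of $\mathbb R^N$, and let $C^2=N\sigma_+^2$. For $T\ge2N$ and $m\ge c\ln T$, the optimal risk of an $m$-bit estimator lies between*
$$c\,\frac{\sigma_+^4}{T}\Big(1+\frac Nm\Big)\qquad\text{and}\qquad c'\,\frac{\sigma_+^4}{T}\Big(1+\frac{N\ln T}{m}\Big).$$

The second example compares the three kinds of design.

**Corollary 6.2 (Matérn kernels).** *Let $\lambda_\star\le1$ and let $T$ be large enough. Up to constants, the numbers of bits for risk $O(\sigma_+^4/T)$ are as follows.*

| Design | Estimator | Necessary | Sufficient |
|---|---|---|---|
| Worst fixed | Randomized | $\lambda_\star^{-\alpha}$ | $\ell^3\lambda_\star^{-\alpha}$ |
| Worst predictable | Deterministic | $\lambda_\star^{-\alpha}T^{\alpha/2}$ | $\ell\,\lambda_\star^{-\alpha}T^{\alpha/2}$ |

*Under the uniform random design, $\lambda_\star^{-\alpha}/\ln^2(e/\lambda_\star)$ bits are necessary, even for randomized estimators.*

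## 7. Conclusion

Estimating the noise variance efficiently requires memory proportional to the effective dimension at the target regularization. Below that level, the mean squared error grows in inverse proportion to the memory. A deterministic estimate that is valid for all predictable designs needs the effective dimension at the much finer scale of its own error.

Several questions remain. Theorem 3.2 uses the design in advance and makes no claim about running time. For Matérn kernels under uniform sampling, we have not proved a matching upper bound. We also do not know whether random bits hidden from a predictable design allow the rate of Theorem 3.1 to be attained.

## Appendix A. Fisher information of a bounded memory

**Proof of Lemma 2.1.** Choose $\pi$ whose sum in Definition 2.2 is at least $2N-1$. Its first $N-1$ terms are at most one each, so $\sum_{i\ge N}\mu_i\ge N\lambda$. Let $e_n$ be the $n$-th elementary symmetric polynomial of the $\mu_i$. Then $e_N>0$ and
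$$Ne_N=\sum_{|J|=N-1}\Big(\prod_{j\in J}\mu_j\Big)\sum_{i\notin J}\mu_i\ge N\lambda\,e_{N-1}.$$

For a subset $I$ of the support, let $K_I$ be its kernel matrix and $\pi_I=\prod_{x\in I}\pi_x$. Expanding in principal minors gives $e_n=\sum_{|I|=n}\pi_I\det K_I$. By Cramer's rule,
$$\sum_{|I|=N,\ \det K_I>0}\pi_I\det K_I\,\operatorname{tr}K_I^{-1}\le\sum_{|I|=N}\pi_I\sum_{x\in I}\det K_{I\setminus\{x\}}\le e_{N-1}.$$
Hence some $I$ has $\operatorname{tr}K_I^{-1}\le e_{N-1}/e_N\le1/\lambda$. The minimum-norm interpolants of the canonical basis on $I$ satisfy $\|\phi_i\|_{\mathcal K}^2=(K_I^{-1})_{ii}$. ∎

**Lemma A.1 (Quantized Gaussian vectors).** *Let $\zeta$ be a standard Gaussian vector.*

*(i) If $S$ is a function of $\zeta$ with at most $2^m$ values, then $M=\operatorname{Cov}(\mathbb E[\zeta\mid S])$ satisfies $0\preceq M\preceq I$ and $\operatorname{tr}M\le2m\ln2$.*

*(ii) If $(M_s)$ is a family of at most $2^m$ deterministic matrices with these two properties, then $\mathbb E\max_s\zeta^\top M_s\zeta\le6m$.*

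**Proof.** (i) The law of total variance gives $M\preceq I$. For $u=\mathbb E[\zeta\mid S=s]$, Jensen's inequality gives
$$e^{\|u\|^2}\le\mathbb E[e^{\langle u,\zeta\rangle}\mid S=s]\le e^{\|u\|^2/2}/\mathbb P(S=s).$$
Thus $\operatorname{tr}M$ is at most twice the entropy of $S$.

(ii) We have $\mathbb Ee^{\zeta^\top M_s\zeta/4}=\det(I-M_s/2)^{-1/2}\le e^{\operatorname{tr}M_s/2}\le2^m$. The expected maximum is therefore at most $4\ln(2^m\cdot2^m)\le6m$. ∎

We now move variance from the noise to the signal. Let $\varphi_t=\phi(x_t)\in\mathbb R^N$ be unit vectors that either

- (a) cycle through the canonical basis, or
- (b) are i.i.d. with second moment $I/N$.

Let $\theta\sim\mathcal N(0,I_N)$ and $\eta_t\sim\mathcal N(0,1)$ be independent of each other and of the design. For $r\in[1/4,1/2]$, set
$$y_t=\sigma_+\big(r\langle\varphi_t,\theta\rangle+q\,\eta_t\big),\qquad q=\sqrt{1-r^2}.\tag{4}$$
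Given $\theta$, the derivative in $r$ of the log-likelihood is
$$Z=\sum_t\Big(\frac1q\,\eta_t\langle\varphi_t,\theta\rangle+\frac r{q^2}(1-\eta_t^2)\Big).$$
Define $\Lambda$ as in Theorem 3.3. Then $\Lambda\ge1$, with equality in case (a).

**Lemma A.2 (Information kept in memory).** *For every deterministic $m$-bit estimator,*
$$\mathbb E\big(\mathbb E[Z\mid\theta,S_T]\big)^2\le J:=54\,m\lceil T/N\rceil\,\mathbb E\Lambda^2 .$$

**Proof.**

*Reduction to one block.* By adding observations that the estimator ignores, we may cut the stream into $\lceil T/N\rceil$ blocks of length $N$. Let $Z_j$ be the part of $Z$ from block $j$.

Given $\theta$, the blocks are independent. An event prescribing all the states $S_N,S_{2N},\dots$ is a product of one event per block. The conditional expectation of $Z_j$ given $\theta$ and all these states is therefore
$$\bar Z_j=\mathbb E[Z_j\mid\theta,S_{(j-1)N},S_{jN}].$$
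The $\bar Z_j$ are martingale differences. By Jensen's inequality, it suffices to prove $\mathbb E\bar Z_j^2\le54m\,\mathbb E\Lambda^2$.

Fix a block and number its times $1,\dots,N$. Let $S^-$ and $S^+$ be the states entering and leaving it, and let a bar denote conditional expectation given $(\theta,S^-,S^+)$. Let $\Phi$ have rows $\varphi_t^\top$, and write $\Lambda=\|\Phi\|_{\rm op}^2$, which has the law defined above. Put
$$Y=r\Phi\theta+q\eta,\qquad G_t=\sum_{u\le t}\eta_u\varphi_u,\qquad G=G_N=\Phi^\top\eta .$$
Since the $\varphi_t$ are unit vectors, $\|G\|^2=\|\eta\|^2+2\sum_t\eta_t\langle\varphi_t,G_{t-1}\rangle$. Hence $Z_j=Z'+Z''$, where
$$Z'=\frac1q\langle G,\theta\rangle-\frac r{q^2}\big(\|G\|^2-N\big),\qquad Z''=\frac{2r}{q^2}\sum_t\eta_t\langle\varphi_t,G_{t-1}\rangle .$$

*Decoupling the first term.* Given $\Phi$, let
$$\beta=\frac1{1+\Lambda},\qquad \Gamma=q^2I-\frac{r^2}{\Lambda}\Phi\Phi^\top\succeq(1-2r^2)I\succeq I/2 .$$
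Take independent standard Gaussian vectors $W,A,\zeta$, independent of $\Phi$, and realize the pair $(\theta,Y)$ as
$$\theta=\sqrt{1-\beta}\,W+\sqrt\beta\,A,\qquad Y=\frac r{\sqrt{1-\beta}}\,\Phi W+\Gamma^{1/2}\zeta .$$
This has the correct law given $\Phi$, because
$$\operatorname{Cov}\theta=I,\qquad \operatorname{Cov}(Y,\theta)=r\Phi,\qquad \operatorname{Cov}Y=r^2\Phi\Phi^\top+q^2I.$$
Draw $S^-$ from its conditional law given $\theta$, using independent randomness. The joint law of $(\theta,S^-,\Phi,Y)$ is then the original one.

Define
$$X=\big\langle\beta^{-1/2}A,\ \Phi^\top\Gamma^{-1/2}\zeta\big\rangle .$$
Given $\Phi$, the pair $(\theta,\eta)$ with $\eta=(Y-r\Phi\theta)/q$ is standard Gaussian. Computing covariances with this pair gives
$$\mathbb E[\beta^{-1/2}A\mid\Phi,\theta,\eta]=\theta-\frac rqG,\qquad \mathbb E[\Phi^\top\Gamma^{-1/2}\zeta\mid\Phi,\theta,\eta]=\frac1qG .$$
Gaussian conditional covariances do not depend on the conditioning values. So $\mathbb E[X\mid\Phi,\theta,\eta]$ is the inner product of these two vectors plus a function of $\Phi$. That function is determined by $\mathbb E[X\mid\Phi]=0$ and $\mathbb E[\|G\|^2\mid\Phi]=N$. Conditioning further on $S^-$ changes nothing, so
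$$\mathbb E[X\mid\Phi,\theta,\eta,S^-]=Z',\qquad\text{and hence}\qquad \overline{Z'}=\bar X .$$

*Controlling the first term.* Condition on $(\Phi,W,A)$ and on $S^-=s$. Then $\zeta$ is standard Gaussian, and $S^+$ is a function of $\zeta$. This function depends on $(s,\Phi,W)$ but **not on $A$**, since $A$ does not enter $Y$.

Let $M_s=M_s(\Phi,W)$ be the corresponding matrix from Lemma A.1(i). As $\|\Gamma^{-1/2}\Phi\|_{\rm op}^2\le2\Lambda$, the matrix
$$M'_s=\frac1{2\Lambda}\Phi^\top\Gamma^{-1/2}M_s\Gamma^{-1/2}\Phi$$
has the same two properties. By Jensen's inequality,
$$\mathbb E\bar X^2\le\mathbb E\big(\mathbb E[X\mid\Phi,W,A,S^-,S^+]\big)^2=\mathbb E\big[2\Lambda(1+\Lambda)\,A^\top M'_{S^-}A\big].$$
The state $S^-$ is correlated with $A$, so we bound the quadratic form by its maximum over $s$. Lemma A.1(ii), applied given $(\Phi,W)$, yields
$$\mathbb E\,\overline{Z'}^{\,2}\le24m\,\mathbb E\Lambda^2.\tag{5}$$

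*Controlling the second term.* In case (a), $Z''=0$. In case (b), let $S_t$ be the state after $t$ steps of the block, and let $g_t=\mathbb E[G_t\mid\theta,S^-,S_t]$.

Given $(\theta,S^-,S_{t-1})$, the vector $G_{t-1}$ is independent of $(\varphi_u,\eta_u)_{u\ge t}$, and these determine $S^+$. Replacing each $G_{t-1}$ by $g_{t-1}$ therefore leaves $\overline{Z''}$ unchanged. The variables $\eta_t\langle\varphi_t,g_{t-1}\rangle$ are martingale differences with second moments $\mathbb E\|g_{t-1}\|^2/N$.

Given $(\theta,S^-,\Phi)$, the state $S_t$ is a function of $\eta$. Jensen's inequality and Lemma A.1(i) give $\mathbb E\|g_t\|^2\le2m\ln2\;\mathbb E\Lambda$. Since $2r/q^2\le4/3$,
$$\mathbb E\,\overline{Z''}^{\,2}\le3m\,\mathbb E\Lambda.\tag{6}$$
Combining (5) and (6) gives $\mathbb E\bar Z_j^2\le2(24+3)m\,\mathbb E\Lambda^2$. ∎

**Proof of Theorems 3.1 and 3.3.** The term $c\sigma_+^4/T$ is the classical two-point bound for a Gaussian variance, with $f_\star=0$. It proves Theorem 3.1 when $D_\star<2$. Otherwise, take $N=\lfloor D_\star/2\rfloor\ge D_\star/4$, apply Lemma 2.1 at $\lambda_\star$, and let the design cycle through $z_1,\dots,z_N$. This is case (a), and Theorem 3.3 is case (b).

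Write $f_\theta=\sum_i\theta_i\phi_i$. For fixed $\theta$, model (4) has mean $r\sigma_+f_\theta$ and noise variance $\sigma_+^2(1-r^2)$. For each seed $\omega$, differentiation under the Gaussian integral gives
$$\sum_s\big|\partial_r\mathbb P_r(S_T=s\mid\theta)\big|=\mathbb E\Big[\big|\mathbb E[Z\mid\theta,S_T]\big|\ \Big|\ \theta\Big].$$

Let $h=1/(3\sqrt J)<1/4$. Let $\Delta(\theta)$ be the total variation distance between the laws of $(S_T,\omega)$ at $r=1/4$ and at $r=1/4+h$. Integrating in $r$ and using Lemma A.2 gives $\mathbb E\Delta(\theta)\le h\sqrt J/2=1/6$. Also $\mathbb E\|f_\theta\|_{\mathcal K}^2\le1/\lambda_\star$. By Markov's inequality, some $\theta$ satisfies both
$$\Delta(\theta)\le1/2\qquad\text{and}\qquad\|f_\theta\|_{\mathcal K}^2\le3/\lambda_\star .$$

For this $\theta$, both means have norm at most $C$, and the two variances differ by at least $\sigma_+^2h/2$. By Le Cam's two-point argument, one of the two instances has error at least $\sigma_+^2h/4$ with probability at least $1/4$. The risk is thus at least $\sigma_+^4/(576J)$, and $\lceil T/N\rceil\le2T/N$ gives both bounds.

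Finally, the matrix Chernoff inequality (Tropp, 2012) gives $\mathbb P(\Lambda\ge u)\le N(e/u)^u$ for $u\ge e$. Hence $\mathbb E\Lambda^2\le c\ln^2(eN)$. ∎

## Appendix B. Sketched variance estimation

**Sketches.** If $\varepsilon$ is a vector of four-wise independent uniform signs, then $\langle\varepsilon,u\rangle\langle\varepsilon,v\rangle$ has mean $\langle u,v\rangle$ and variance at most $2\|u\|^2\|v\|^2$. In dimension at most $T$, such a vector is generated by $O(\ln T)$ bits (Alon et al., 1999).

**Finite precision.** We analyze all estimators in exact arithmetic, for the following reason. Outside an event of probability $O(1/T)$, every $|y_t|$ is at most $C+T\sigma_+$. In units of $\sigma_+$, the stored sums and the sensitivity of the output to rounding are then polynomial in $T(2+C/\sigma_+)$. Registers of $O(\ell)$ bits therefore change the output by at most $\sigma_+^2/T$. We clip the output to $[0,\sigma_+^2]$, so the exceptional event adds $O(\sigma_+^4/T)$ to the risk.

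**Proof of Theorem 3.2.** Use the first $n=2^L\in(T/2,T]$ observations, and put $\bar D=1+D_\star$.

*Residual spaces.* Let $B$ be a dyadic time interval of length $b$, with kernel matrix $K_B$, responses $Y_B$ and means $f_B$. Let $V_B\subset\mathbb R^B$ be spanned by the eigenvectors of $K_B$ whose eigenvalues are at most
$$\tau_b=\lambda_\star\sqrt{b\bar D}\quad(b<n),\qquad \tau_n=\lambda_\star\sqrt n .$$
Write $P_V$ for the orthogonal projection on $V$. We claim that
$$\|P_{V_B}f_B\|^2\le C^2\tau_b\le\sigma_+^2\sqrt{b\bar D},\qquad \operatorname{codim}V_B\le3\sqrt{b\bar D}.\tag{7}$$
The first claim holds because $f_B=K_B^{1/2}u$ for some $\|u\|\le C$. For the second, there are three cases.

- If $b\le\bar D$, it is trivial.
- If $\bar D<b<n$, each eigenvalue above $\tau_b$ contributes at least $\frac12\sqrt{\bar D/b}$ to the sum defining $D_\star$, taken at the empirical law of the block. There are thus at most $2\sqrt{b\bar D}$ of them.
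- If $b=n$, the codimension is at most $2D(\lambda_\star/\sqrt n)$. By (3), this is at most $\min\{3\sqrt{n\bar D},\,n/2\}$.

*The ideal estimate.* Let $V$ be the space of the whole interval, $P=P_V$, and $\tilde\sigma^2=\|PY\|^2/\dim V$. We have
$$\|PY\|^2-\sigma^2\dim V=\|Pf\|^2+2\langle Pf,\xi\rangle+\sum_tP_{tt}(\xi_t^2-\sigma^2)+2\sum_t\xi_t\sum_{u<t}P_{tu}\xi_u .$$
The first term is at most $\sigma_+^2\sqrt n$. Each of the other three is a sum of martingale differences with second moment at most $c\sigma_+^4n$. Since $\dim V\ge n/2$, the risk of $\tilde\sigma^2$ is at most $c\sigma_+^4/n$.

*Telescoping.* If $B$ has halves $B_1,B_2$, let $V'_B=V_{B_1}\oplus V_{B_2}$. For singletons let $V'_B=\{0\}$. Let $E_B$ and $E'_B$ be the orthogonal complements of $V_B\cap V'_B$ in $V_B$ and in $V'_B$, respectively. Summing over all dyadic intervals,
$$\|PY\|^2=\sum_B\big(\|P_{V_B}Y_B\|^2-\|P_{V'_B}Y_B\|^2\big)=\sum_B\big(\|P_{E_B}Y_B\|^2-\|P_{E'_B}Y_B\|^2\big).\tag{8}$$
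Now $\dim E_B\le\operatorname{codim}V'_B$ and $\dim E'_B\le\operatorname{codim}V_B$. By (7), each $E\in\{E_B,E'_B\}$ has dimension at most $c\sqrt{b\bar D}$ and satisfies $\|P_Ef_B\|^2\le c\sigma_+^2\sqrt{b\bar D}$. The coordinates of the noise in any deterministic orthonormal basis are $\sigma$-sub-Gaussian. Hence
$$\mathbb E\|P_EY_B\|^4\le c\sigma_+^4\,b\bar D .$$

*Sketching.* Choose an orthonormal basis $(u_i)$ of each $E$. Replace its term in (8) by the average of $w$ independent copies of $\langle\sum_i\varepsilon_iu_i,Y_B\rangle^2$, with independent signs for different spaces. Dividing the total by $\dim V$ defines $\hat\sigma^2$. Given the data, it is unbiased for $\tilde\sigma^2$, and
$$\mathbb E(\hat\sigma^2-\tilde\sigma^2)^2\le\frac c{n^2}\sum_{b=1,2,4,\dots,n}\frac nb\cdot\frac{\sigma_+^4\,b\bar D}{w}=\frac{c\sigma_+^4\bar D(L+1)}{nw}.$$

Each inner product is a running sum whose coefficients are determined by the design and a short seed. At the end of its interval it is squared, added with its weight to a single accumulator, and erased. Only $L+1$ intervals are open at a time, so the memory is $O(w\ell^2)$ bits. Taking $w\asymp\min\{m/\ell^2,T^2\}$ and using $m\ge c\ell^3$ completes the proof. ∎

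**Proof of Corollary 6.1.** For the lower bound, apply Theorem 3.3 with $\phi(x)=x$. An $N\times N$ matrix with independent uniform unit rows has an operator norm with bounded fourth moment (Vershynin, 2018, Theorem 4.6.1). Thus $\mathbb E\Lambda^2\le c$.

For the upper bound, write $f_\star(x)=\langle\theta,x\rangle$, so that $\sigma^2=\mathbb Ey_t^2-\|\theta\|^2/N$. Since $\mathbb Ey_t^4\le c\sigma_+^4$, the running mean of $y_t^2$ has variance at most $c\sigma_+^4/T$.

On each block of $N$ observations, let $\hat\theta=\sum_ty_tx_t$. Given the earlier blocks, $\hat\theta$ has mean $\theta$. Its covariance is at most $c\sigma_+^2I$, because Cauchy–Schwarz gives $\mathbb E[y_t^2\langle u,x_t\rangle^2]\le c\sigma_+^2/N$ for unit $u$. For two consecutive blocks, $\langle\hat\theta,\hat\theta'\rangle/N$ therefore has mean $\|\theta\|^2/N$ and variance at most $c\sigma_+^4/N$.

Replace this inner product by the average of $w\le T$ sketches $\langle\varepsilon,\hat\theta\rangle\langle\varepsilon,\hat\theta'\rangle$. This takes $O(w\ln T)$ bits and adds variance at most $c\sigma_+^4/w$. Averaging over the $\lfloor T/(2N)\rfloor$ disjoint pairs, with fresh signs, gives risk at most $c\sigma_+^4(1+N/w)/T$. ∎

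## Appendix C. Predictable designs

**Proof of Theorem 4.1.** Apply Lemma 2.1 with $\lambda=2a^2/C^2$ and $N=\lfloor D(\lambda)/2\rfloor\ge m+\log_2T+3$. For $v\in\{\pm1\}^N$, let $f_v=a\sum_iv_i\phi_i$. The average of $\|f_v\|_{\mathcal K}^2$ is at most $C^2/2$, so the set $\mathcal V=\{v:\|f_v\|_{\mathcal K}\le C\}$ has at least $2^{N-1}$ elements. Let $i(v,v')$ be the first coordinate where $v$ and $v'$ differ, or $1$ if they are equal.

*Two experiments.* In the first experiment, $v$ is uniform on $\mathcal V$, the mean is $f_v$, and the noise is $\mathcal N(0,\sigma_0^2)$. The design is defined recursively. Let $\pi_t(\cdot\mid s)$ be the law of $v$ given $S_{t-1}=s$, taken uniform if $s$ has probability zero. At time $t$, draw $v'\sim\pi_t(\cdot\mid S_{t-1})$ with fresh randomness and set $x_t=z_{i(v,v')}$. The tables $\pi_t$ are deterministic, so each fixed $v$ gives an instance with a predictable design.

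In the second experiment, $f_\star=0$. At time $t$, both $v$ and $v'$ are drawn afresh and independently from $\pi_t(\cdot\mid S_{t-1})$, and $x_t=z_{i(v,v')}$. The noise is a uniform sign times $a$ plus an independent $\mathcal N(0,\sigma_0^2)$ variable.

This noise satisfies (1) with $\sigma^2=\sigma_0^2+a^2$. The first inequality is standard. For the second, put $u=\gamma a^2/(1-2\gamma\sigma_0^2)<1/2$. Since $e^u\le(1-2u)^{-1/2}$,
$$\mathbb Ee^{\gamma\xi^2}=(1-2\gamma\sigma_0^2)^{-1/2}e^u\le\big(1-2\gamma(\sigma_0^2+a^2)\big)^{-1/2}.$$

*Comparing the memories.* In the first experiment, $v$ and $v'$ are i.i.d. given $S_{t-1}=s$. When they differ, exchanging them preserves $i=i(v,v')$ and flips $v_i$. Thus, given $v\ne v'$, the sign $v_i$ is uniform and independent of $i$.

The two conditional laws of $(x_t,y_t)$ given $S_{t-1}=s$ are therefore within total variation $\sum_v\pi_t(v\mid s)^2\le\max_v\pi_t(v\mid s)$. Averaged over $s$ in the first experiment, this is at most
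$$\sum_s\max_v\mathbb P(S_{t-1}=s,\,v)\le2^m\,2^{1-N}.$$
By induction on $t$, the two laws of $S_T$ are within $T2^{m+1-N}\le1/4$. In one of the experiments, the error is therefore at least $a^2/2$ with probability at least $3/8$. If it is the first, the same holds for some fixed $v$.

*Gaussian noise.* Let $\rho=a^2/(\sigma_0^2+a^2)$. A Gaussian integral shows that the $\chi^2$ divergence of the second noise law from $\mathcal N(0,\sigma_0^2+a^2)$ equals
$$(1-\rho^2)^{-1/2}\,e^{-\rho^2/(1-\rho^2)}\cosh\frac{\rho}{1-\rho^2}-1=O(\rho^4).$$
If $\rho\le cT^{-1/4}$ with $c$ small, Pinsker's inequality shows that replacing this noise by Gaussian noise changes the law of $S_T$ by at most $1/12$. The error probability remains at least $1/3$. ∎

**Facts on Matérn kernels.** Let $s=\nu+d/2$. The norm of $\mathcal K$ is equivalent to that of $H^s([0,1]^d)$, and the kernel matrix of a regular grid of $n$ points has smallest eigenvalue at least $cn^{-2\nu/d}$ (Wendland, 2005, Chapters 10 and 12).

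For a dyadic cube $Q$, let $p_Q$ be the $L^2(Q)$ projection of $f$ on polynomials of degree less than $s$. The local Sobolev inequality (Birman and Solomyak, 1967), summed over the dyadic cubes of a given volume $v$, reads
$$\sum_{|Q|=v}\sup_Q|f-p_Q|^2\le c\,v^{2\nu/d}\|f\|_{\mathcal K}^2.\tag{9}$$

Take $F$ in (2) to be spanned by the representers of the functionals $f\mapsto p_Q(x)$ with $|Q|=v$. Then $D(\lambda)\le c/v+cv^{2\nu/d}/\lambda$, and so $D(\lambda)\le c\lambda^{-\alpha}$ for $\lambda\le1$. The uniform law on a grid of $n\asymp\lambda^{-\alpha}$ points gives the reverse inequality.

**Proof of Theorem 4.2.** Let $M\asymp m/\ell$ be a power of $2^d$.

*Partition.* Among the dyadic cubes of volume at most $1/M$ that contain $x_t$, assign $x_t$ to the largest one, $Q_t$, that has so far received fewer than $\lceil T/M\rceil$ points. At most $M$ cubes become full, so at most $(1+2^d)M$ are used. They form a forest that can be encoded in $O(M\ell)$ bits.

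The errors $e_t=f_\star(x_t)-p_{Q_t}(x_t)$ are predictable. By (9),
$$\|e\|^2\le\lceil T/M\rceil\sum_{j\ge0}c\,(2^{-dj}/M)^{2\nu/d}C^2\le c\,TC^2M^{-1/\alpha}.$$

*Estimate.* Give each cube a block of coordinates when it is first used. Let $\varphi_t$ contain, in the block of $Q_t$, the monomials of degree less than $s$ evaluated at $x_t$, after rescaling $Q_t$ to the unit cube. These vectors are predictable, have bounded norm, and have dimension $O(M)$.

Then $Y=\Phi\theta+e+\xi$, where $\theta$ lists the coefficients of the polynomials $p_Q$. Since $|p_Q|\le cC$ on $Q$, we have $\lambda_\star\|\theta\|^2\le cM\sigma_+^2$. Define
$$\hat\sigma^2=\frac1T\min_u\big\{\|Y-\Phi u\|^2+\lambda_\star\|u\|^2\big\}.$$
It is a function of $\|Y\|^2$, $\Phi^\top Y$ and the block-diagonal matrix $V=\lambda_\star I+\Phi^\top\Phi$. These take $O(M\ell)$ bits.

*Error.* Completing the square gives
$$T\hat\sigma^2=\|\xi+e\|^2+\lambda_\star\|\theta\|^2-\big\|\Phi^\top(\xi+e)-\lambda_\star\theta\big\|_{V^{-1}}^2 .$$
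Since $\|\Phi^\top e\|_{V^{-1}}\le\|e\|$ and $V\succeq\lambda_\star I$,
$$\big|T\hat\sigma^2-\|\xi\|^2\big|\le2|\langle\xi,e\rangle|+4\|e\|^2+4\lambda_\star\|\theta\|^2+3\|\Phi^\top\xi\|_{V^{-1}}^2 .$$
By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $1-\delta$,
$$\|\Phi^\top\xi\|_{V^{-1}}^2\le\sigma^2\big(\ln\det(V/\lambda_\star)+2\ln(1/\delta)\big).$$
As $\ln\det(V/\lambda_\star)\le cM\ell$, the left-hand side has $L^2$ norm at most $c\sigma_+^2M\ell$. Moreover, $\mathbb E\langle\xi,e\rangle^2=\sigma^2\mathbb E\|e\|^2$ and $\mathbb E(\|\xi\|^2-T\sigma^2)^2\le c\sigma^4T$. The root mean squared error is therefore at most
$$c\big(\sigma_+^2/\sqrt T+C^2M^{-1/\alpha}+\sigma_+^2M\ell/T\big).$$
The last term is absorbed by the first because $m\le\sqrt T$. ∎

**Proof of Corollary 6.2.** The first row follows from Theorems 3.1 and 3.2. For the second, Theorem 4.2 gives sufficiency. A risk of at most $A^2\sigma_+^4/T$ contradicts Theorem 4.1 with $\sigma_0=\sigma_+/2$ and $a^2=4A\sigma_+^2/\sqrt T$, unless
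$$m>\tfrac12D(8A\lambda_\star/\sqrt T)-\log_2T-4.$$

For the uniform design, apply Theorem 3.3 to
$$\phi(x)=n^{-d/2}\big(\cos2\pi\langle j,x\rangle,\ \sin2\pi\langle j,x\rangle\big)_{j\in\{1,\dots,n\}^d}.$$
The first two assumptions hold with $N=2n^d$, and $\sum_i\|\phi_i\|_{\mathcal K}^2\le cn^{2s}$. We may thus take $N\asymp\lambda_\star^{-\alpha}$ when $\lambda_\star$ is below a constant. Otherwise the claim is trivial. ∎
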